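# Sharp Bounds on the Response of a Routing Policy to Demand under Active Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-commodity flow model of Dimitrov, Epelman and Sharma, each arc drops a load-dependent fraction of its traffic, and one routing policy must serve several demand vectors. We ask which pairs of delivery vectors a fixed policy that traps no flow can produce from two given positive demand vectors. For concave loss models, including Random Early Detection, we prove that every such pair satisfies one explicit entropy inequality, whatever the network. Conversely, every positive pair that lies strictly below the demands and satisfies the inequality strictly is produced exactly by an acyclic network of hard-capacity arcs, using additional commodities whose demands do not change. As a consequence, a flood of rate $\delta$ reduces a throughput $Y$ by at most $\sqrt{2\delta Y}$, and the constant is sharp. We also determine exactly which positive continuous gain functions can be combined with hard-capacity arcs without creating multiple steady states. Finally, for concave loss models with unit delays and loop-free routes of at most $L$ arcs, the worst-case relaxation time is $\Theta(L^2)$.

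## 1 Introduction

Dimitrov, Epelman and Sharma [5] model routers that drop packets as a multi-commodity flow with nonlinear gains. In their robust formulation, a policy is computed from a few estimated demand vectors and is then used on many others. This raises the question of how much the deliveries of a fixed policy can change when the demand changes. The answer is not obvious: a commodity that grows displaces a second, which makes room for a third, and such chains can be long or closed. We answer the question for the worst case over all networks.

The rest of this section describes the gain functions, the results and earlier work. Section 2 defines steady states, and Section 3 proves the main theorem. Section 4 identifies the gain functions that guarantee a unique steady state. Section 5 treats flooding and robust policies, and Section 6 treats convergence.

### 1.1 Gain Functions

A *gain function* is a continuous function $f:[0,\infty)\to(0,\infty)$. When the total flow entering an arc is $t$, the flow of each commodity is multiplied by $f(t)$, so the total leaving is $h(t)=tf(t)$. The model of Random Early Detection (RED) [7] given in [5] can be written as
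$$f(t)=\min\Big\{1,\frac{u}{u-\beta+t}\Big\},\qquad 0\le\beta\le u .$$
The case $\beta=u$ gives $f(t)=\min\{1,u/t\}$, the function used in the hardness proof of [5]. We call an arc with this gain function a *cap* of capacity $u$.

**Definition 1.** A gain function is *monotone* if $f\le1$, $f$ is non-increasing and $h$ is non-decreasing. It is *tame* if
$$\big|\sqrt{h(t)}-\sqrt{h(\bar t)}\big|\le\big|\sqrt t-\sqrt{\bar t}\big|\qquad\text{for all }t,\bar t\ge0 .$$

If $f\le 1$ and $h$ is concave and non-decreasing, then $f$ is monotone. In particular every RED function is monotone. Monotone functions are tame, since for $t\le\bar t$ we have
$$0\le\sqrt{h(\bar t)}-\sqrt{h(t)}\le\sqrt{f(\bar t)}\,\big(\sqrt{\bar t}-\sqrt t\big).$$
Taking $\bar t=0$ in the definition shows that tame functions satisfy $f\le1$.

### 1.2 Proposed Problem and Results

We consider two demand instances and mark quantities in the second with a bar. Write
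$$D(a\|b)=a\log(a/b)-a+b,\qquad D(0\|b)=b .$$
Suppose a commodity has positive demands $s,\bar s$ and positive deliveries $y,\bar y$. If $s\le\bar s$, define
$$
\Gamma(s,\bar s;y,\bar y)=
\begin{cases}
D(y\|\bar y)-D(s\|\bar s) & \text{if } \bar y/\bar s\le y/s,\\[3pt]
D(\bar y\|y)-\dfrac{\bar y}{\bar s}\,D(\bar s\|s)-\Big(1-\dfrac{\bar y}{\bar s}\Big)D(s\|\bar s) & \text{otherwise.}
\end{cases}\tag{1}
$$
If $s>\bar s$, exchange the two instances in this definition. For a commodity whose demand does not change,
$$\Gamma(s,s;y,\bar y)=\max\{D(y\|\bar y),\,D(\bar y\|y)\}\ge0. \tag{2}$$

Our main result, Theorem 4, says that with monotone gains the sum of $\Gamma$ over the commodities is at most zero. Up to boundary cases, and allowing extra commodities of fixed demand, the only other restriction is that deliveries cannot exceed demands. No parameter of the network appears in the inequality.

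Theorem 9 shows that with tame gains the steady state is unique, and the map from demands to deliveries is nonexpansive in the Hellinger distance
$$\operatorname{dist}(z,\bar z)=\Big(\sum_i\big(\sqrt{z_i}-\sqrt{\bar z_i}\big)^2\Big)^{1/2}.$$
It also shows that a single arc with any other gain function gives some network of caps two steady states. Theorem 12 gives the sharp order of the relaxation time for monotone gains and loop-free policies.

### 1.3 Previous Research

Shigeno [13] and Végh [14] give algorithms for single-commodity flows with concave gains. For several commodities, [5] and Liu [12] prove that choosing a policy is $\mathcal{NP}$-hard. The response of a fixed policy to demand is studied in [5] by experiment. Floyd and Fall [6] describe the harm done by packets that are dropped downstream, and Bonald *et al.* [2] study the efficiency of networks whose sources ignore loss. We know of no earlier sharp sensitivity bound that holds on all networks.

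Uniqueness of the steady state has been studied in related models. Kelly [9] proves it for the Erlang fixed point, where a flow is thinned by downstream as well as upstream links. Closest to our setting, Khanin *et al.* [10] prove it for FIFO fluid re-entrant lines with constant viscosities, and show that it can fail when the viscosities differ. Lavi *et al.* [11] give sufficient conditions for cyclic networks with class-dependent rejection, which we do not cover. Theorem 9 adds a necessary and sufficient condition on the gain function.

We use several known ideas. Divergences decrease when flows are merged [4], and Bramson [3] uses entropy as a Lyapunov function for FIFO networks. The bookkeeping in Section 3 is analogous to extractable work and work of formation in thermodynamics [8]. The example in Section 6 uses the fact that slowly turning projections rotate a vector with little loss [1].

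## 2 Steady States of a Routing Policy

Let $G=(N,A)$ be a directed graph with a gain function $f_a$ on each arc. Commodity $k$ has origin $o^k$, destination $d^k\ne o^k$ and demand $s^k\ge0$. We use the following notation:

- $\alpha^k_{ij}\ge0$ is the fraction of commodity $k$ at node $i$ that is sent on arc $(i,j)$;
- $N^k$ is the set of nodes reachable from $o^k$ along arcs with $\alpha^k_{ij}>0$;
- $x^k_i\ge0$ is the flow of commodity $k$ at node $i$, taken to be zero outside $N^k$.

Commodity $k$ *uses* $(i,j)$ if $i\in N^k$ and $\alpha^k_{ij}>0$. We call $\alpha$ a *policy* if the fractions sum to $1$ at each node of $N^k\setminus\{d^k\}$, vanish at $d^k$, and trap no flow. The last condition means that $d^k$ can be reached from every node of $N^k$ along arcs used by $k$. A policy is *loop-free* if the arcs used by each single commodity form an acyclic graph. The arcs of different commodities may still form cycles together.

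A *steady state* is a solution of
$$
x^k_j=s^k\,\mathbb I(j=o^k)+\sum_{i}\alpha^k_{ij}x^k_i\,f_{ij}(t_{ij}),\qquad t_{ij}=\sum_l\alpha^l_{ij}x^l_i . \tag{3}
$$
Its *deliveries* are $y^k=x^k_{d^k}$.

**Proposition 2.** *If $f_a\le1$ for all arcs, a steady state exists. In any steady state $y^k\le s^k$. The flow of commodity $k$ is positive on $N^k$ if $s^k>0$, and zero if $s^k=0$.*

*Proof.* Replace the numbers $f_a(t_a)$ in (3) by a vector $\gamma\in[0,1]^A$. For each commodity the system becomes linear. Its matrix is dominated by $(\alpha^k_{ij})_{i,j\in N^k}$, which has spectral radius less than $1$ because no flow is trapped. The solution is therefore unique, nonnegative and continuous in $\gamma$, and it is zero if $s^k=0$. Brouwer's theorem applied to $\gamma\mapsto(f_a(t_a(\gamma)))_a$ gives a steady state. Summing (3) over $j$ gives $y^k\le s^k$, and positivity follows from $f_a>0$. □

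A *potential* is a function $\Phi\ge0$, on the open or closed positive quadrant, that is convex and positively homogeneous of degree one. It is therefore subadditive. Fix a policy, steady states $x,\bar x$ for demands $s,\bar s$, and a potential $\Phi_k$ for each commodity, defined on the flows of that commodity. For $a=(i,j)$ let $z^k_a=\alpha^k_{ij}x^k_i$, and put
$$
I_a=\sum_k\Phi_k(z_a^k,\bar z_a^k),\qquad O_a=\sum_k\Phi_k\big(f_a(t_a)z_a^k,\ f_a(\bar t_a)\bar z_a^k\big),
$$
where the sums run over the commodities that use $a$.

**Proposition 3.** *We have*
$$\sum_k\Phi_k(y^k,\bar y^k)+\sum_a(I_a-O_a)\le\sum_k\Phi_k(s^k,\bar s^k).$$
*If equality holds, then for every $k$ and $j\in N^k$ subadditivity is tight for the sum (3).*

*Proof.* By subadditivity, $\Phi_k(x_j^k,\bar x_j^k)$ is at most the sum of the potentials of the terms in (3). For $j\ne d^k$, homogeneity shows that it equals the sum of $\Phi_k(z^k_a,\bar z^k_a)$ over the arcs $a$ leaving $j$. Now sum over $j$ and $k$. □

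## 3 Deliveries under Two Demand Instances

The goal of this section is the following theorem. Inequalities between vectors hold in every coordinate.

**Theorem 4.** *Let $s,\bar s,y,\bar y\in(0,\infty)^K$. Consider networks that carry commodities $1,\dots,K$, with demands $s$ in the first instance and $\bar s$ in the second, and possibly further commodities whose demands are the same in both.*

*(a) Suppose all gain functions are monotone, and one policy has steady states that deliver $y$ and $\bar y$ to commodities $1,\dots,K$. Then $y\le s$, $\bar y\le\bar s$ and*
$$\sum_{k=1}^K\Gamma(s^k,\bar s^k;y^k,\bar y^k)\le0. \tag{4}$$

*(b) Suppose $y<s$, $\bar y<\bar s$ and (4) is strict. Then some acyclic network of caps has a policy that delivers exactly $y$ and $\bar y$.*

### 3.1 Necessity

The next proposition allows a different potential for each commodity. This freedom is what makes the bound exact.

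**Proposition 5.** *Let all demands be positive. Suppose that each $\Phi_k$ is continuously differentiable except on at most one ray, and satisfies*
$$x\,\partial_x\Phi_k\ge x-\bar x,\qquad \bar x\,\partial_{\bar x}\Phi_k\ge\bar x-x \tag{5}$$
*off that ray. Then $O_a\le I_a$ for every arc with a monotone gain function.*

*Proof.* Drop the subscript $a$. Since (5) is symmetric, we may assume $0<t\le\bar t$. Monotonicity gives $t/\bar t\le c\le1$, where $c=f(\bar t)/f(t)$. Let $F(\lambda)=\sum_k\Phi_k(z^k,\lambda\bar z^k)$. By (5),
$$\lambda F'(\lambda)\ge\lambda\bar t-t\ge0$$
at all but finitely many $\lambda\in[t/\bar t,1]$. Hence $O=f(t)F(c)\le F(c)\le F(1)=I$. □

*Proof of Theorem 4(a).* Commodities with zero demand carry no flow and can be deleted. Consider one of the others, omit its index, and assume by symmetry that $\rho=\bar s/s\ge1$. Let $\Phi(x,\bar x)=x\varphi(\bar x/x)$, where
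$$
\varphi(r)=\begin{cases}r-1-\log r& r\le\rho,\\ r\log r-r+1-br& r\ge\rho,\end{cases}
\qquad b=\frac{D(\bar s\|s)-D(s\|\bar s)}{\bar s}.
$$
The choice of $b$ makes $\varphi$ continuous. Both pieces are convex. On the first piece $r\varphi'=r-1$, and on the second $r\varphi'=\varphi+r-1$. Since $\varphi(\rho)\ge0$, we get $\varphi'(\rho+)\ge\varphi'(\rho-)\ge0$. Thus $\varphi$ is convex and nonnegative, and $\Phi$ is a potential.

In terms of $\varphi$, condition (5) reads
$$r-1\le r\varphi'\le\varphi+r-1,$$
which holds on both pieces. Furthermore, $\Phi(x,\bar x)$ equals $D(x\|\bar x)$ for $\bar x/x\le\rho$ and $D(\bar x\|x)-b\bar x$ otherwise. Comparing with (1),
$$\Gamma(s,\bar s;y,\bar y)=\Phi(y,\bar y)-\Phi(s,\bar s). \tag{6}$$
By Propositions 3 and 5, the sum of $\Gamma$ over all commodities is at most zero. The further commodities contribute nonnegative terms by (2), and (4) follows. The bounds $y\le s$ and $\bar y\le\bar s$ are part of Proposition 2. □

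### 3.2 Sufficiency

We assemble the network from small parts. An arc whose capacity is not specified is a cap large enough to lose nothing in either instance.

**Definition 6.** A *stream* is the flow of one commodity at a node used by no other, recorded as the pair $(v,\bar v)$ of its values in the two instances. An *operation* lowers one entry of a stream to a positive value and leaves the other entry fixed.

- A *release* lowers the larger entry to a value no less than the smaller. Its *size* is the decrease in $D(\text{fixed entry}\,\|\,\text{lowered entry})$.
- An *absorption* lowers the smaller entry, or either entry if they are equal. Its *size* is the increase in the same quantity.

A subnetwork *performs* a set of operations if, when the streams enter it with their initial values, they leave it with their final values.

A single cap, with capacity equal to the final value, performs any release. The next two propositions show that releases can also pay for absorptions.

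**Proposition 7.** *Let a release and an absorption act on different commodities and lower entries of the same instance. If the release has the larger size, an acyclic network of caps performs both.*

*Proof.* By symmetry, assume that both act on the second instance. Let the release take $(v,\bar v)$ to $(v,v^*)$ and the absorption take $(w,\bar w)$ to $(w,w^*)$. Thus $v\le v^*<\bar v$ and $w^*<\bar w\le w$. Let $2\varepsilon>0$ be the difference of the sizes. For $\tau\in[0,1]$ put $W(\tau)=(1-\tau)\bar w+\tau w^*$, and define $V(\tau)>v$ by
$$D(v\|V(\tau))+D(w\|W(\tau))=D(v\|\bar v)+D(w\|\bar w)-\varepsilon\tau . \tag{7}$$
The second term on the left increases with $\tau$, and $D(v\|V(1))=D(v\|v^*)+\varepsilon$. So $V$ is well defined, smooth and decreasing, with $V(0)=\bar v$ and $V(1)>v^*$.

We follow this curve in $n$ stages. For the stage from $\tau$ to $\tau+1/n$, write $V=V(\tau)$ and $W=W(\tau)$, and set
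$$\delta_1=1-\frac{V(\tau+1/n)}{V},\quad \delta_2=1-\frac{W(\tau+1/n)}{W},\quad \eta=\max\{\delta_1,\delta_2\},\quad p=\frac{\delta_1}{\eta},\quad q=\frac{\delta_2}{\eta}.$$
Send the fraction $p$ of the first stream and the fraction $q$ of the second through a common cap of capacity
$$u=(1-\eta)(pV+qW).$$
The rest of each stream bypasses the cap, and the two parts of each stream are then merged at a new node. The policy can separate the streams after the cap because they belong to different commodities.

In the second instance the cap passes the fraction $1-\eta$ of its load. The flows therefore become $(1-\delta_1)V$ and $(1-\delta_2)W$, as required.

In the first instance the load is $pv+qw$. Since $\partial_VD(v\|V)=(V-v)/V$, Taylor's formula and (7) give
$$
\eta\,(u-pv-qw)=\delta_1(V-v)+\delta_2(W-w)-\eta(\delta_1V+\delta_2W)=\frac{\varepsilon}{n}+O(n^{-2}),
$$
uniformly in $\tau$. For large $n$ this is positive, so nothing is lost in the first instance.

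After the last stage the streams are $(v,V(1))$ and $(w,w^*)$. A cap of capacity $v^*$ on the first stream completes the construction. □

We will use the elementary estimate
$$D(a\|b)=(2+o(1))\big(\sqrt a-\sqrt b\big)^2\qquad\text{as }a/b\to1. \tag{8}$$

**Proposition 8.** *Let finitely many operations be given, and let the total size of the releases exceed that of the absorptions. Then an acyclic network of caps performs all of them, using additional commodities with equal demands in the two instances. It has no path from the entry of an absorption to the exit of a release.*

*Proof.* First consider one release of size $E$ and one absorption of size $F<E$. Choose $E_1\in(F,E)$. Introduce a new commodity, a *relay*, with demands $(R,R)$, and define $R^*<R$ by $D(R\|R^*)=E_1$. By Proposition 7, the given release can be performed together with the absorption that lowers the relay to $R^*$ in the same instance.

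The relay now admits a release in the *other* instance, from $R$ to $R^*$, of size $D(R^*\|R)$. As $R\to\infty$ we have $R^*/R\to1$, so this size tends to $E_1$ by (8). Fix $R$ so that it exceeds $F$. If the given absorption acts on this other instance, pair it with the relay's release by Proposition 7. Otherwise insert a second relay first. Each pairing involves a new commodity, so the two given operations may belong to the same commodity. Each relay proceeds to its destination after its release.

In general, let the releases have sizes $E_i$ with sum $E$, and let the absorptions have sizes $F_j$ with sum $F<E$. If there are no absorptions, single caps suffice. Otherwise split the stream of release $i$ in the proportions $F_j/F$, and split the stream of absorption $j$ in the proportions $E_i/E$. Sizes are homogeneous. Part $j$ of release $i$ therefore has size $E_iF_j/F$, which exceeds the size $E_iF_j/E$ of part $i$ of absorption $j$. Treat each such pair as above, and then merge the parts of each stream. □

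*Proof of Theorem 4(b).* By (6), $\Gamma$ is continuous in the deliveries. For small $\varepsilon>0$, inequality (4) thus remains strict when the deliveries are replaced by $w^k=y^k-\varepsilon>0$ and $\bar w^k=\bar y^k-\varepsilon>0$.

Fix a commodity, omit its index, and assume by symmetry that $s\le\bar s$. Let $\theta=\max\{w/s,\bar w/\bar s\}<1$. At the origin, split the commodity into a main stream $\theta(s,\bar s)$ and a remainder $(1-\theta)(s,\bar s)$. Prescribe the following operations, leaving out any that change nothing.

- Lower the second entry of the remainder to $(1-\theta)s$. This is a release of size $(1-\theta)D(s\|\bar s)$.
- If $\bar w/\bar s\le w/s$, the main stream is $(w,\theta\bar s)$. Lower its second entry to $\max\{w,\bar w\}$ by a release, and then to $\bar w$ by an absorption. The size absorbed minus the size released is $D(w\|\bar w)-\theta D(s\|\bar s)$.
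- If $\bar w/\bar s>w/s$, the main stream is $(\theta s,\bar w)$. Lower its first entry to $w$. This is an absorption of size $D(\bar w\|w)-\theta D(\bar s\|s)$.

In both cases, the commodity's total absorbed minus its total released is $\Gamma(s,\bar s;w,\bar w)$. The sum over commodities is negative, so Proposition 8 applies. On each stream the release precedes the absorption, so the resulting network is acyclic.

The main stream ends as $(w,\bar w)$. The remainder ends with both entries equal to $(1-\theta)s$, which exceeds $\varepsilon$ when $\varepsilon$ is small. Pass the remainder through a cap of capacity $\varepsilon$, and send both streams to the destination. The deliveries are exactly $(y,\bar y)$. □

## 4 Gain Functions with a Unique Steady State

Two steady states for the same demand can be treated as two instances. This leads to the following dichotomy.

**Theorem 9.** *(a) If all gain functions are tame, every policy has exactly one steady state for each demand vector $s\ge0$. Its deliveries satisfy*
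$$\operatorname{dist}\big(y(s),y(\bar s)\big)\le\operatorname{dist}(s,\bar s). \tag{9}$$

*(b) If $f$ is a gain function that is not tame, there is a network consisting of caps and one arc with gain $f$ in which some loop-free policy and some demand vector have two steady states with different deliveries.*

*Proof.* (a) Use the potential $\Phi(x,\bar x)=(\sqrt x-\sqrt{\bar x})^2$ for every commodity. For a given arc put
$$\Delta=\sqrt{t\bar t}-\sum_k\sqrt{z^k\bar z^k},$$
which is nonnegative by the Cauchy–Schwarz inequality. Then
$$I=\big(\sqrt t-\sqrt{\bar t}\big)^2+2\Delta,\qquad O=\big(\sqrt{h(t)}-\sqrt{h(\bar t)}\big)^2+2\sqrt{f(t)f(\bar t)}\,\Delta .$$
Hence $O\le I$, and Proposition 3 gives (9) for any two steady states.

Now let $s=\bar s$, and delete the commodities with zero demand. The right side in Proposition 3 is zero, so equality holds there and $I_a=O_a$ on every arc. This has two consequences.

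- At each node, the pairs of flows added in (3) are proportional to one another, since this is the equality case of subadditivity for $\Phi$.
- On each used arc, either $f(t)=f(\bar t)=1$, or $\Delta=0$ and the vectors $z,\bar z$ are proportional.

At $o^k$ one of the added pairs is $(s^k,s^k)$, so $x^k=\bar x^k$ there. Suppose $x_i^k=\bar x_i^k$ and $k$ uses $(i,j)$. On that arc $z^k=\bar z^k>0$, so if $z$ and $\bar z$ are proportional they are equal. In either case $f(t)=f(\bar t)$. The arc thus brings equal positive flows of commodity $k$ to $j$, and so $x^k_j=\bar x^k_j$. By induction $x=\bar x$. Existence follows from Proposition 2.

(b) The continuous function $H(r)=\sqrt{h(r^2)}$ is not 1-Lipschitz. So there are $c>1$ and $0<r<\bar r$ with $|H(\bar r)-H(r)|\ge c(\bar r-r)$. One half of the interval $[r,\bar r]$ has the same property. Repeated bisection gives such intervals shrinking to a point $r_0>0$, where $H(r_0)>0$. By (8), there are therefore $0<t<\bar t$ with
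$$\min\big\{D(h(t)\|h(\bar t)),\,D(h(\bar t)\|h(t))\big\}>D(\bar t\|t).$$

Take a commodity with demands $(\bar t,\bar t)$. It first undergoes the absorption to $(t,\bar t)$, of size $D(\bar t\|t)$. It then crosses the arc with gain $f$ alone and becomes $(h(t),h(\bar t))$. Last, it undergoes a release that has size greater than $D(\bar t\|t)$ but stops short of making the entries equal, and it goes to its destination.

Perform the two operations by Proposition 8. The network now has cycles, but the arcs used by each commodity are acyclic. Both instances satisfy (3) with the same demands, and their deliveries differ. □

Uniqueness thus does not require $h$ to be monotone. For the slotted ALOHA gain $f(t)=e^{-t}$ we have $|H'(r)|=|1-r^2|e^{-r^2/2}\le1$, so $f$ is tame. For $f(t)=e^{-t^2}$, the derivative $H'$ takes the value $-4e^{-5/4}<-1$, so one such arc can create two steady states.

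## 5 Flooding and Robust Routing Policies

One motivation for congestion control in [5] is an attacker who floods the network. Theorem 4 gives the largest damage that a flood can cause.

**Corollary 10.** *In a network with monotone gains, let a policy deliver a total of $Y>0$. Add new commodities of total demand $\delta>0$, routed by any policy, and let $\bar Y$ be the total that the original commodities now deliver. Then*
$$D(Y\|\bar Y)\le\delta,\qquad\text{and so}\qquad Y-\bar Y\le\sqrt{2\delta Y}.$$
*Conversely, every $\bar Y\in(0,Y)$ with $D(Y\|\bar Y)<\delta$ occurs in an acyclic network of caps with one original commodity and one new commodity.*

*Proof.* Give a new commodity of demand $\delta^k>0$ the demand $\varepsilon\delta^k$ in the first instance, where $0<\varepsilon<1$. By (6), its term in (4) is at least $-D(\varepsilon\delta^k\|\delta^k)\ge-\delta^k$. By (2), each original commodity contributes at least $D(y^k\|\bar y^k)$. Now let $\varepsilon\to0$, using (9), and apply the subadditivity of $D$. This gives $D(Y\|\bar Y)\le\delta$. The second bound follows because $D(Y\|\bar Y)\ge(Y-\bar Y)^2/(2Y)$ for $\bar Y\le Y$.

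For the converse, apply Proposition 7 to the release from $(0,\delta)$ to $(0,\varepsilon)$ and the absorption from $(Y,Y)$ to $(Y,\bar Y)$, with $\varepsilon$ small. □

By (8), the constant $\sqrt2$ is sharp as $\delta/Y\to0$. For example, a flood equal to $1\%$ of the throughput can destroy $13\%$ of it, but never $14\%$. The damage per unit of flood is unbounded as the flood shrinks.

The Hellinger distance, in contrast, does give a uniform guarantee for the robust formulation of [5]. Let $J(\alpha,s)=\sum_kc^ky^k$ with fixed weights $c^k\in[0,1]$.

**Corollary 11.** *Let the gains be tame. Let $S$ be a set of demand vectors, each within Hellinger distance $\varepsilon$ of a finite set $S_0\subseteq S$. If $\hat\alpha$ maximizes $\min_{s\in S_0}J(\alpha,s)$, then every policy $\alpha$ satisfies*
$$\inf_{s\in S}\sqrt{J(\hat\alpha,s)}\ \ge\ \inf_{s\in S}\sqrt{J(\alpha,s)}-\varepsilon .$$

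*Proof.* The quantity $\sqrt J$ is the Euclidean norm of the vector $(\sqrt{c^ky^k})_k$. By (9) it is 1-Lipschitz in $s$ for the Hellinger distance. The left side is therefore at least $\min_{S_0}\sqrt{J(\hat\alpha,\cdot)}-\varepsilon$, which is at least $\min_{S_0}\sqrt{J(\alpha,\cdot)}-\varepsilon$. □

## 6 Convergence to the Steady State

After a change in demand, the network needs time to settle. Suppose that crossing an arc takes one time step, so that $x(n+1)$ is the right side of (3) evaluated at $x(n)$. The initial flow of commodity $k$ is any nonnegative vector on $N^k$ with $x^k_{o^k}(0)=s^k$. A *route* is a path from $o^k$ to $d^k$ along arcs used by $k$. Let $x^*$ be the steady state.

**Theorem 12.** *(a) If the gains are monotone and the policy is loop-free with routes of at most $L$ arcs, then*
$$\operatorname{dist}(x(n),x^*)^2\le(1-1/L)^{\lfloor n/L\rfloor}\big(\|x(0)\|_1+\|x^*\|_1\big).$$

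*(b) For each $L\ge30$ divisible by $6$, there are a network of caps with two commodities, a loop-free policy with routes of $L$ arcs, and an initial flow $x(0)\ne x^*$ such that*
$$\|x(n)-x^*\|_\infty\ge(1-24/L)^{2n/L}\,\|x(0)-x^*\|_\infty$$
*whenever $n$ is a multiple of $L/2$.*

*Proof.* (a) We track each route separately. Let $\pi_P$ be the product of the fractions $\alpha$ along route $P$. At time zero, divide $x^k_i(0)$ among the routes of $k$ through $i$ in proportion to $\pi_P$. Thereafter let the origin supply $s^k\pi_P$ to $P$, and let each arc multiply its route flows by its current gain.

By induction, the flow of $P$ after $j$ arcs is $\pi_P$ times a quantity that depends only on the commodity, the time and those $j$ arcs. So the route flows divide according to $\alpha$ at each node, and they sum to $x(n)$. The steady state is likewise a sum of constant route flows.

Let $e_{P,j}(n)$ be the square root of the flow of $P$ after $j$ arcs, minus the square root of its steady value. Then $e_{P,0}=0$. Set $e_{P,j}=0$ for $j>|P|$, and let $E(n)=\sum_{P,j}e_{P,j}(n)^2$.

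An arc maps the vector $\xi$ of square roots of its entering route flows to $T\xi=\sqrt{f(\|\xi\|^2)}\,\xi$. Put $r=\|\xi\|$. The vectors $T\xi$ and $\xi-T\xi$ point along $\xi$ and have lengths $H=\sqrt{h(r^2)}$ and $M=r-H$. Both lengths are non-decreasing in $r$. Hence, for any two inputs,
$$\big\langle T\xi-T\bar\xi,\ (\xi-T\xi)-(\bar\xi-T\bar\xi)\big\rangle\ge(H-\bar H)(M-\bar M)\ge0,$$
and so
$$\|\xi-\bar\xi\|^2-\|T\xi-T\bar\xi\|^2\ge\|(\xi-\bar\xi)-(T\xi-T\bar\xi)\|^2.$$
Take $\bar\xi$ from the steady state, sum over the arcs, and include the terms that leave at the destinations. This gives
$$E(n)-E(n+1)\ge\sum_{P}\sum_{j\ge0}\big(e_{P,j}(n)-e_{P,j+1}(n+1)\big)^2 .$$

For $1\le j\le|P|$, the number $e_{P,j}(n)$ is a telescoping sum of at most $L$ of these differences, taken at times $n,\dots,n+L-1$. Different pairs $(P,j)$ use different terms. The Cauchy–Schwarz inequality gives $E(n)\le L\,(E(n)-E(n+L))$, that is,
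$$E(n+L)\le(1-1/L)E(n).$$
Finally, $E$ is non-increasing, $E(0)\le\|x(0)\|_1+\|x^*\|_1$, and $\operatorname{dist}(x(n),x^*)^2\le E(n)$ by subadditivity.

(b) Let $m=L/6$ and $\omega=\pi/(2m)$. A *block* consists of $m$ stages of the kind used in Proposition 7, with $(p_j,q_j)=(\sin j\omega,\cos j\omega)$ in stage $j$. Every branch of a stage, including each bypass, has three arcs.

Take two blocks and two commodities of demand $1$. Commodity 1 crosses the first block as its second stream, and then the second block as its first stream. Commodity 2 does the same with the blocks exchanged. Fix a small $\eta>0$, compute the flows that result when every common cap passes the fraction $1-\eta$, and set each capacity to $1-\eta$ times its load. These flows form the steady state.

As $\eta\to0$, both flows entering each stage tend to $1$. The Jacobian of stage $j$ then tends to
$$\mathrm{Id}-\frac{v_jv_j^{\mathsf T}}{p_j+q_j},\qquad v_j=(p_j,q_j)^{\mathsf T}.$$
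Apply these limiting matrices in turn to $(1,0)^{\mathsf T}$. Let $a_j$ and $b_j$ be the components of the $j$th image along $v_j$ and $(q_j,-p_j)^{\mathsf T}$. Then $a_0=0$, $b_0=1$, and
$$a_j=\Big(1-\frac1{p_j+q_j}\Big)(a_{j-1}\cos\omega+b_{j-1}\sin\omega),\qquad b_j=b_{j-1}\cos\omega-a_{j-1}\sin\omega .$$
The first factor in $a_j$ lies in $[0,1/2]$, and all the images have norm at most $1$. By induction, $|a_j|\le\omega$ and $b_j\ge b_{j-1}-\tfrac32\omega^2$. Thus
$$b_m\ge1-\frac{3\pi^2}{8m}>1-\frac4m .$$
The second coordinate of the final image is $-b_m$.

Let $\Psi(\mu)$ be the second output of a block whose inputs are $(\mu,1)$. Let $\mu^*$ be the steady flow of either commodity at the node between its two blocks, so that $\Psi(\mu^*)=\mu^*$. For small $\eta$, we have shown that $|\Psi'|>1-4/m$ near $\mu^*$. Applying (9) to a single block gives
$$\big|\sqrt{\Psi(\mu)}-\sqrt{\mu^*}\big|\le\big|\sqrt\mu-\sqrt{\mu^*}\big|,$$
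so iterates of $\Psi$ that start close enough to $\mu^*$ stay in this neighborhood.

Obtain $x(0)$ from $x^*$ by changing the flow of commodity 1 between its blocks to a nearby value $\mu\neq\mu^*$. Every path through a block takes $3m$ steps. At time $3m\ell$, one of the two flows between blocks therefore equals $\Psi^\ell(\mu)$. This differs from $\mu^*$ by at least $(1-4/m)^\ell|\mu-\mu^*|$, which is the stated bound. □

Part (a) also gives a way to evaluate a loop-free policy. Iterating (3) reduces the error bound by a factor $\varepsilon$ in $O(L^2\log(1/\varepsilon))$ rounds, whatever the loads and the number of commodities.

## 7 Conclusion and Future Work

For monotone gains, and up to boundary cases, one entropy inequality describes what a fixed policy can deliver under two demand instances, over all networks and all fixed background traffic. The construction that attains it also gives the worst effect of a flood and identifies the gain functions that guarantee a unique steady state.

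Three questions remain. The robust policies of [5] use three demand instances, and we do not know which triples of delivery vectors are attainable. Our extremal networks use caps, so networks restricted to one smooth gain function, such as $1/(1+t)$, may obey stronger bounds. The routes in our construction also grow longer as (4) approaches equality, and it would be useful to know the best inequality for routes of bounded length.

## References

[1] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 21:2235–2240, 1980.

[2] T. Bonald, M. Feuillet, and A. Proutière. Is the "Law of the Jungle" sustainable for the Internet? In *Proceedings of IEEE INFOCOM*, 2009.

[3] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems*, 22:5–45, 1996.

[4] I. Csiszár. Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungar.*, 2:299–318, 1967.

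[5] S. Dimitrov, M. Epelman, and D. Sharma. New models of network routing under active congestion control. Manuscript, University of Michigan, 2009.

[6] S. Floyd and K. Fall. Promoting the use of end-to-end congestion control in the Internet. *IEEE/ACM Trans. Netw.*, 7(4):458–472, 1999.

[7] S. Floyd and V. Jacobson. Random early detection gateways for congestion avoidance. *IEEE/ACM Trans. Netw.*, 1(4):397–413, 1993.

[8] M. Horodecki and J. Oppenheim. Fundamental limitations for quantum and nanoscale thermodynamics. *Nature Communications*, 4:2059, 2013.

[9] F. P. Kelly. Blocking probabilities in large circuit-switched networks. *Adv. Appl. Probab.*, 18:473–505, 1986.

[10] K. Khanin, D. Khmelev, A. Rybko, and A. Vladimirov. Steady solutions for FIFO networks. *Moscow Math. J.*, 1(3):407–419, 2001.

[11] O. Lavi, J. Tavori, H. Levy, and A. Bremler-Barr. Prioritizing microservice requests via retries. arXiv:2610.20567, 2026.

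[12] J. Liu. *An Optimization Problem of Internet Routing*. Master's thesis, University of Waterloo, 2014.

[13] M. Shigeno. Maximum network flows with concave gains. *Math. Program.*, 107(3):439–459, 2006.

[14] L. A. Végh. Concave generalized flows with applications to market equilibria. *Math. Oper. Res.*, 39(2):573–596, 2014.
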